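# How many precise probabilities does it take to induce a lower prevision?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-valued mapping turns a precise probability on one field of events into a completely monotone lower probability. We ask which lower previsions it induces, through natural extension, from precise probabilities on $k$ fields that may be logically dependent. On a finite final space, two fields produce every coherent lower prevision. Two fields also suffice for the natural extension of countably many coherent assessments on any space, and for monotone continuous coherent lower previsions on a countably generated σ-field. For a lower envelope of probability measures on such a σ-field, monotone continuity holds exactly when every coherent lower prevision dominating it needs only finitely many fields. On every infinite space, and for every $k$, some coherent lower prevision needs exactly $k$ fields, and for another no finite number is enough.

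**Keywords:** Coherence, given marginals, lower prevision, monotone continuity, multi-valued mapping, natural extension, random set.

**AMS Classification:** 68T37, 60A05, 54C60.

## 1 Introduction

Multi-valued mappings give one of the oldest explanations of how imprecise probabilities come about. A subject has a precise probability for a variable $L$, and all he knows about the variable of interest is that it lies in a set $\Gamma(L)$. His beliefs about it are then described by a lower probability ([6], [19]). This explanation has a limited reach. The lower probability is always completely monotone ([15]), and on a finite space we obtain the belief functions ([18]) and nothing else.

Miranda, de Cooman and Couso ([14]) placed the construction within Walley's behavioural theory ([21]). In doing so they removed two restrictions: the initial assessments need not be precise, and their domain need not be a σ-field. Without the first restriction, any coherent lower prevision is induced by the identity mapping. The effect of removing only the second does not seem to have been studied. The simplest domains that then become available are unions of finitely many fields. They describe a subject with several precise *sources* of information, who makes no probabilistic judgement about their interaction. We ask: (i) which lower previsions can be induced from two precise sources; and (ii) does each further source produce something new?

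On a finite final space, two sources produce every coherent lower prevision, provided that they are allowed to be logically dependent. Both can be taken to be uniformly distributed on the unit interval. On an infinite final space, two sources still produce large classes of lower previsions, but each further source produces new ones, and some are never reached.

Precise probabilities on domains other than fields are studied in [7] and [12], and marginals with unknown interaction in [3]. The closest representation results that we know of come from other areas. De Loera and Onn ([5]) obtain every rational polytope from a three-way transportation polytope by erasing coordinates. This discards probability mass, which a mapping cannot do. Kucherenko and Wolf ([10]) obtain every compact convex subset of $\mathbb R^n$ as the set of means of a function under the invariant measures of a shift, and Toneian ([20]) encodes parametrised Borel minimisation problems as transport problems. In both cases the marginal distributions vary, whereas ours must stay fixed.

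Our starting point is the known fact that a bounded random variable with mean zero is, in distribution, a difference of two identically distributed variables. See [11], [13] and [22], and [2] for random vectors. In these works the common distribution is built from the variable to be represented. Our main technical step is to find a single distribution that serves for all centred random sequences in $[-1,1]$.

Section 2 introduces the notation and the central definition. Section 3 gives a first example and shows that logical dependence cannot be avoided. In Section 4 we construct the universal pair of sources and deal with finite spaces and countable sets of assessments. Section 5 treats lower previsions on infinite spaces.

## 2 Basic notions

### 2.1 Lower previsions

We follow the notation of [14], and refer to [21, Chapters 2 and 3] for the facts recalled here. We write $\mathscr L(\Omega)$ for the set of *gambles*, or bounded real functions, on a non-empty set $\Omega$, and we identify events with their indicators. A *linear prevision* is a positive linear functional $P$ on $\mathscr L(\Omega)$ with $P(1)=1$. By the Hahn–Banach theorem, a functional with these properties on a linear space of gambles containing the constants extends to a linear prevision. We use this without further comment, in particular for integrals.

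For a lower prevision $\underline Q$ on a set of gambles, $\mathscr M(\underline Q)$ is the set of linear previsions that dominate it. The lower prevision is *coherent* when
$$\underline Q(X)=\min\{P(X)\colon P\in\mathscr M(\underline Q)\}$$
on its domain, and the same minimum then defines its *natural extension* to all gambles. The conjugate upper prevision is $\overline Q(X)=-\underline Q(-X)$. We let $\mathbb N=\{1,2,\dots\}$.

### 2.2 Precise sources

**Definition 1.** A *source* on a set $\Lambda$ is a finitely additive probability on a field of subsets of $\Lambda$. A linear prevision on $\mathscr L(\Lambda)$ is *compatible* with sources $(\mathscr A_1,P_1),\dots,(\mathscr A_k,P_k)$ if it extends each of them. A *$k$-source model* on $\Omega$ consists of a set $\Lambda$, $k$ sources on $\Lambda$ that admit a compatible linear prevision, and a mapping $\Gamma\colon\Lambda\to\wp(\Omega)$ with non-empty values.

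Together, the sources form a coherent precise probability on $\mathscr A_1\cup\dots\cup\mathscr A_k$. Let $\underline E$ be its natural extension, and let $X_\circ(\lambda)=\inf_{\omega\in\Gamma(\lambda)}X(\omega)$. The lower prevision *induced* on $\mathscr L(\Omega)$, in the sense of [14, Theorem 2], is
$$\underline P_\circ(X)=\underline E(X_\circ)=\sup\Big\{\sum_{i=1}^kP_i(f_i)\colon \sum_{i=1}^kf_i(\lambda)\le X(\omega)\text{ whenever }\omega\in\Gamma(\lambda)\Big\}.\tag{1}$$
Here and below, $f_i$ denotes a simple $\mathscr A_i$-measurable gamble. Thus $\underline P_\circ(X)$ is the supremum price for $X$ that can be justified by fair bets on the separate sources.

We often specify a source by giving a map on $\Lambda$ and its distribution. The field then consists of the inverse images of measurable sets, and the probability is well defined as soon as some linear prevision gives the map that distribution.

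**Important Remark 1.** The right-hand side of Eq. (1) does not change if we replace $\Lambda$ by the graph of $\Gamma$, the fields by their inverse images, and $\Gamma$ by the projection $\gamma(\lambda,\omega)=\omega$. Any selection of $\Gamma$ carries a compatible linear prevision to the graph. We may therefore assume in proofs that the mapping is a single-valued map $\gamma$. In that case
$$\underline P_\circ(X)=\min_RR(X\circ\gamma),\qquad \overline P_\circ(X)=\max_RR(X\circ\gamma),\tag{2}$$
where $R$ ranges over the compatible linear previsions. ♦

**Definition 2.** The *source number* $s(\underline Q)$ of a coherent lower prevision $\underline Q$ is the smallest $k\in\mathbb N$ for which some $k$-source model satisfies $\underline P_\circ=\underline Q$ on the domain of $\underline Q$. If there is no such $k$, we let $s(\underline Q)=\infty$.

## 3 A first step beyond belief functions

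The case of one source is known. There $\underline E$ is the Choquet integral with respect to an inner probability, which is completely monotone ([4]). By [14, Theorems 1 and 8], $\underline P_\circ$ is then also a Choquet integral with respect to a completely monotone lower probability. Conversely, a belief function on a finite set is induced by its mass function on the focal sets. So for finite $\Omega$, the lower previsions on $\mathscr L(\Omega)$ with source number one are the Choquet integrals of belief functions.

**Example 1.** Let $\Omega=\{0,1,3\}$, let $X_0(\omega)=\omega$, and let $\underline Q_0$ be the natural extension of the assessment that $X_0$ has fair price $1$. It is the lower envelope of the mass functions $(0,1,0)$ and $(\frac23,0,\frac13)$. The Choquet integral of $X_0$ with respect to its restriction to events is $\frac13$, so $s(\underline Q_0)>1$.

Let $\Lambda$ consist of the six pairs $(x,y)\in\{0,1,2\}^2$ for which $\gamma(x,y)=1+y-x$ belongs to $\Omega$. Take $x$ and $y$ as sources, both uniformly distributed. Every compatible $R$ satisfies $R(\gamma)=1$. The uniform distributions on the three diagonal pairs and on the three other pairs are compatible, and they yield the two mass functions above. Hence $s(\underline Q_0)=2$. ♦

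In this example some combinations of values of the sources are impossible. This cannot be avoided, however many sources we use. Call $\mathscr A_1,\dots,\mathscr A_k$ *logically independent* if $A_1\cap\dots\cap A_k\ne\emptyset$ for all non-empty $A_i\in\mathscr A_i$.

**Proposition 1.** *Consider a $k$-source model on $\{0,1,3\}$ with logically independent fields. If $\underline P_\circ(X_0)=\overline P_\circ(X_0)$, then $\underline P_\circ$ is a linear prevision. In particular, $\underline P_\circ\neq\underline Q_0$.*

*Proof.* Passing to the graph preserves logical independence, so we work with a single-valued $\gamma$. Fix $0<\varepsilon<1/(2k)$. By Eq. (1), there are simple $\mathscr A_i$-measurable $f_i$ and $g_i$ with
$$\sum_i f_i\le\gamma\le\sum_i g_i,\qquad \sum_i P_i(g_i-f_i)<\varepsilon.$$
Logical independence gives $\sum_i\min(g_i-f_i)\ge0$. After adding constants with sum zero to the $g_i$, we may therefore assume that $g_i\ge f_i$. The sets $U_i=\{g_i-f_i<1/(2k)\}$ satisfy $\sum_iP_i(U_i^c)\le2k\varepsilon<1$, and on $U=\bigcap_i U_i$ we have $0\le\gamma-\sum_i f_i<\frac12$.

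Every $v$ in $\prod_if_i(U_i)$ is the value of $(f_1,\dots,f_k)$ at some point of $U$. Hence $\chi(v)=\lceil\sum_i v_i\rceil$ belongs to $\Omega$, and $0\le\chi(v)-\sum_i v_i<\frac12$. If $v'$ and $w'$ arise from $v$ and $w$ by exchanging one coordinate, then $\chi(v)+\chi(w)-\chi(v')-\chi(w')$ is an integer in $(-1,1)$, so it vanishes. The effect on $\chi$ of changing one coordinate is thus independent of the other coordinates. If $\chi$ depended on two coordinates, $\Omega$ would contain numbers $a$, $a+b$, $a+c$ and $a+b+c$ with $b,c>0$, which it does not.

Consequently, for some $i$, $\gamma$ coincides on $U$ with an $\mathscr A_i$-measurable map into $\Omega$. For any $A\subseteq\Omega$, the values $R(\gamma\in A)$ for compatible $R$ then differ by at most $4k\varepsilon$. Now let $\varepsilon\to0$. □

## 4 What two sources can induce

Example 1 suggests a general method. If $x$ and $y$ have the same distribution, and a gamble dominates $y-x$ for logical reasons, then our subject should accept that gamble. The difficulty is to commit him to nothing more: every linear prevision in $\mathscr M(\underline Q)$ must remain possible, with the same distribution for $x$ and $y$.

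### 4.1 A universal pair of sources

We need a density that changes very little under small translations, in a strong sense. The idea of using a widely spread distribution to turn signed measures into positive ones goes back to Ruzsa and Székely ([17]; see also [16]).

**Lemma 2.** *For every $\rho>0$ there is a smooth, strictly positive probability density $\varphi$ on $\mathbb R$ such that $|\varphi^{(m)}|\le\rho^m\varphi$ for all $m\ge0$. Its characteristic function $\hat\varphi$ vanishes outside $[-\rho,\rho]$.*

*Proof.* Let $u(t)=\sin t/t=\int_0^1\cos(vt)\,\mathrm dv$. Differentiating under the integral and integrating by parts once, we find for all $m\ge0$ that
$$|u^{(m)}(t)|\le\min\{1,2/|t|\}\le4/(|t|+2).$$
It follows that $|u^{(m)}(t-\pi/2)|\le8/(|t|+2)$. Let $\psi(t)=u(t)^2+u(t-\pi/2)^2$. Since $\sin^2t+\cos^2t=1$, we have $\psi(t)\ge(|t|+2)^{-2}$. Leibniz's rule gives $|\psi^{(m)}(t)|\le80\cdot2^m(|t|+2)^{-2}$. So $\psi$ is integrable and $|\psi^{(m)}|\le160^m\psi$, and we can take $\varphi(t)$ proportional to $\psi(\rho t/160)$.

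Finally, $|\xi|^m|\hat\varphi(\xi)|\le\int|\varphi^{(m)}|\le\rho^m$ for all $m$, which proves the last statement. □

Let $S=\mathbb R^{\mathbb N}$ and $C=[-1,1]^{\mathbb N}$, with their product topologies. Let $\varphi_n$ be the density from Lemma 2 for $\rho_n=2^{-n-3}$, and note that $\sum_n\rho_n=\frac18$. From now on, $\mu$ is the product measure on $S$ with factors $\varphi_n$.

**Lemma 3.** *Let $\nu$ be a Borel probability measure on $C$ with $\int z_n\,\mathrm d\nu(z)=0$ for all $n$. There are bounded continuous functions $g_z$ and $g'_z$ on $S$, depending continuously on $z\in C$ in the supremum norm, such that:*

*(a) $g_z\mu$ is a probability measure and $|g_z-1|\le\frac13$;*

*(b) the image of $g_z\mu$ under $x\mapsto x+z$ is $g'_z\mu$;*

*(c) $\int g_z(x)\,\mathrm d\nu(z)=\int g'_z(x)\,\mathrm d\nu(z)=1$ for all $x\in S$.*

In other words, if we draw $z$ from $\nu$ and then $x$ from $g_z\mu$, both $x$ and $x+z$ have distribution $\mu$.

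*Proof.* Let $\alpha$ range over the finitely supported sequences of non-negative integers. Let $\mathscr R$ be the set of real formal power series $a=\sum_\alpha c_\alpha\zeta^\alpha$ in variables $\zeta_1,\zeta_2,\dots$ for which $\|a\|=\sum_\alpha|c_\alpha|\rho^\alpha$ is finite. This is a commutative Banach algebra with unit. For $a\in\mathscr R$, define
$$\Phi[a](x)=\sum_\alpha c_\alpha\prod_n(-1)^{\alpha_n}\frac{\varphi_n^{(\alpha_n)}(x_n)}{\varphi_n(x_n)}.$$
By Lemma 2, the series converges uniformly to a continuous function, and $|\Phi[a]|\le\|a\|$. The map $\Phi$ is linear and $\Phi[1]=1$.

Let $\xi$ be a finitely supported real sequence. Integration by parts gives
$$\int\exp(i\xi\cdot x)\,\Phi[a](x)\,\mathrm d\mu(x)=\sum_\alpha c_\alpha(i\xi)^\alpha\prod_n\hat\varphi_n(\xi_n).$$
This is zero if $|\xi_n|>\rho_n$ for some $n$. Otherwise it equals $a(i\xi)\prod_n\hat\varphi_n(\xi_n)$, and evaluation at $i\xi$ is a continuous algebra homomorphism on $\mathscr R$. In particular, $\Phi[a]\mu$ has total mass $a(0)$.

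For $z\in C$, let $\ell_z=\sum_nz_n\zeta_n$. Then $\|\ell_z\|\le\frac18$, and $z\mapsto\ell_z$ is continuous. Finite signed measures on $S$ are determined by the transforms above, so
$$\text{the image of }\Phi[a]\mu\text{ under }x\mapsto x+z\text{ is }\Phi[a\exp\ell_z]\mu.\tag{3}$$

Now let $m_z=\sum_{j\ge0}\ell_z^j/(j+1)!$, so that $\ell_zm_z=\exp\ell_z-1$ and $\|m_z-1\|\le\frac18$. The geometric series shows that $m_z$ is invertible, with $\|m_z^{-1}-1\|\le\frac17$. Hence $b=\int m_z^{-1}\,\mathrm d\nu(z)$ satisfies $\|b-1\|\le\frac17$, and it is invertible with $\|b^{-1}-1\|\le\frac16$. The element $a_z=b^{-1}m_z^{-1}$ depends continuously on $z$, has constant term $1$, and satisfies
$$\|a_z-1\|\le\tfrac76\cdot\tfrac87-1=\tfrac13.$$
Moreover,
$$\int a_z\,\mathrm d\nu(z)=1,\qquad\int a_z(\exp\ell_z-1)\,\mathrm d\nu(z)=b^{-1}\int\ell_z\,\mathrm d\nu(z)=0.$$
Together with Eq. (3), this shows that $g_z=\Phi[a_z]$ and $g'_z=\Phi[a_z\exp\ell_z]$ have the required properties. □

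The coordinates of $S$ are unbounded, so their differences are not gambles. The next lemma shows that this does no harm.

**Lemma 4.** *Let $x$, $y$ and $D$ be real functions on $\Lambda$ with $y-x\le D$ and $|D|\le1$. If a linear prevision $R$ gives $x$ and $y$ the same countably additive Borel distribution, then $R(D)\ge0$.*

*Proof.* Let $M>0$, and let $\tau$ be truncation to $[-M-1,M+1]$. Then
$$\tau(y)-\tau(x)\le\tau(x+D)-\tau(x)\le D+I_{\{|x|>M\}},$$
because the middle expression equals $D$ when $|x|\le M$, and never exceeds $\max\{D,0\}\le D+1$. Applying $R$ gives $R(D)\ge-R(|x|>M)$, and the right-hand side tends to zero as $M\to\infty$. □

### 4.2 Countably many assessments

**Theorem 5.** *Let $\Omega$ be any non-empty set, and let $\underline Q$ be the natural extension to $\mathscr L(\Omega)$ of a coherent lower prevision on a countable set of gambles. Then $\underline Q$ is induced, on all gambles, by a two-source model in which both sources have distribution $\mu$.*

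*Proof.* After positive affine transformations, we may list the assessed gambles as $X_1,X_2,\dots$ with $0\le X_n\le1$, repetitions being allowed. Then $P\in\mathscr M(\underline Q)$ if and only if $P(X_n)\ge\underline Q(X_n)$ for all $n$. For $x,y\in S$, define
$$\Gamma(x,y)=\{\omega\in\Omega\colon y_n-x_n\le X_n(\omega)-\underline Q(X_n)\text{ for all }n\}.\tag{4}$$
Let $\Lambda$ be the set of pairs for which $\Gamma(x,y)\neq\emptyset$, and take $x$ and $y$ as sources, both with distribution $\mu$. We work on the graph of $\Gamma$, with $\gamma(x,y,\omega)=\omega$.

If $R$ is compatible, Lemma 4 gives $R(X_n\circ\gamma)\ge\underline Q(X_n)$ for all $n$. So $X\mapsto R(X\circ\gamma)$ belongs to $\mathscr M(\underline Q)$.

Conversely, let $P\in\mathscr M(\underline Q)$, and define $Z\colon\Omega\to C$ by $Z_n=X_n-P(X_n)$. Since $C$ is compact, the Riesz representation theorem gives a Borel probability measure $\nu$ with $\int\psi\,\mathrm d\nu=P(\psi\circ Z)$ for all continuous $\psi$ on $C$. Its coordinates have mean zero, so Lemma 3 applies. As $P(X_n)\ge\underline Q(X_n)$, the point $(x,x+Z(\omega),\omega)$ lies in the graph for all $x$ and $\omega$. For gambles $Y$ on the graph that are Borel in $(x,y)$ for each $\omega$, let
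$$R(Y)=P\Big(\omega\mapsto\int Y(x,x+Z(\omega),\omega)\,g_{Z(\omega)}(x)\,\mathrm d\mu(x)\Big),$$
and extend $R$ to a linear prevision. By Lemma 3(a), $R(X\circ\gamma)=P(X)$ for all $X\in\mathscr L(\Omega)$.

It remains to check that $R$ is compatible. For a Borel gamble $f$ on $S$, the maps $z\mapsto\int fg_z\,\mathrm d\mu$ and $z\mapsto\int fg'_z\,\mathrm d\mu$ are continuous. The definition of $\nu$ and Lemma 3(b) therefore give
$$R(f(x))=\iint fg_z\,\mathrm d\mu\,\mathrm d\nu(z),\qquad R(f(y))=\iint fg'_z\,\mathrm d\mu\,\mathrm d\nu(z).$$
By Lemma 3(c), both equal $\int f\,\mathrm d\mu$.

So compatible linear previsions exist, and their images under $\gamma$ make up exactly $\mathscr M(\underline Q)$. The result follows from Eq. (2). □

**Corollary 6.** *Let $\Omega$ be finite. A coherent lower prevision on $\mathscr L(\Omega)$ has source number one if it is the Choquet integral of a belief function, and two otherwise.*

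*Proof.* Coherent lower previsions are continuous in the supremum norm, so each is the natural extension of its restriction to the rational-valued gambles. Apply Theorem 5 and the first paragraph of Section 3. □

Since $\mu$ is an atomless measure on a Polish space, it is Borel isomorphic to Lebesgue measure on $[0,1]$ ([9, Theorem 17.41]). The two sources in Theorem 5 may thus be taken to be uniformly distributed, and all the information about $\underline Q$ is carried by $\Gamma$. One can also use the whole square as the initial space, allow empty values, and add the assessment that they do not occur, as in [14, Technical Remark 1].

## 5 Lower previsions on infinite spaces

On an infinite space, a coherent lower prevision need not be determined by countably many assessments. We first see how far two sources go, and then what happens beyond that point.

### 5.1 When are two sources still enough?

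Consider a coherent lower prevision $\underline Q$ on the gambles that are measurable with respect to a σ-field $\mathscr A_\Omega$. It is *monotone continuous* if $\overline Q(A_n)\to0$ whenever $A_n\downarrow\emptyset$ in $\mathscr A_\Omega$. By a *refinement* of $\underline Q$ we mean a coherent lower prevision $\underline Q'\ge\underline Q$ with the same domain. This includes $\underline Q$ itself.

**Theorem 7.** *Let $\mathscr A_\Omega$ be countably generated, and let $\underline Q$ be the lower envelope, on the measurable gambles, of a non-empty set $K$ of probability measures. The following are equivalent: (i) $\underline Q$ is monotone continuous; (ii) every refinement of $\underline Q$ has source number at most two; (iii) every refinement of $\underline Q$ has finite source number.*

Refinements inherit monotone continuity, and (ii) clearly implies (iii). The theorem therefore follows from the next two lemmas. In the first, we add to one source two random lists from which the outcome must be taken.

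**Lemma 8.** *If $\mathscr A_\Omega$ is countably generated and $\underline Q$ is a monotone continuous coherent lower prevision on the measurable gambles, then $s(\underline Q)\le2$.*

*Proof.* The restrictions to $\mathscr A_\Omega$ of the elements of $\mathscr M(\underline Q)$ form a uniformly countably additive set $K$ of probability measures, with lower envelope $\underline Q$. By the Bartle–Dunford–Schwartz theorem ([1], [8, Theorem I.2.4]), such a set is uniformly absolutely continuous with respect to some probability measure $q$. This means that
$$\kappa(t)=\sup\{\overline Q(A)\colon q(A)\le t\}\to0\quad\text{as }t\to0.$$

*Sampling from a list.* We use a form of rejection sampling. Let $p\in K$ have density $h$ with respect to $q$, and put $u(t)=q(h>t)$. Draw a list $w=(w_j)_{j\in\mathbb N}$ from $q^{\mathbb N}$, and independently a number $T>0$ with density $u$. Let $J$ be the first index with $h(w_J)>T$. It is almost surely finite, and
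$$\Pr(w_J\in A)=\int_0^\infty q(A\cap\{h>t\})\,\mathrm dt=p(A).$$
Since $u(1-u)^m\le1/m$ and $\int_M^\infty u\le p(h>M)\le\kappa(1/M)$, splitting the next integral at $M=\sqrt m$ gives
$$\Pr(J>m)=\int_0^\infty u(1-u)^m\,\mathrm dt\le\varepsilon_m:=m^{-1/2}+\kappa(m^{-1/2}).$$
The numbers $\varepsilon_m$ tend to zero and do not depend on $p$. Let $\tilde p$ be the distribution of $(w_J,J)$ on $\Omega\times\mathbb N$.

*The model.* Fix a countable field that generates $\mathscr A_\Omega$, and let $\mathscr D$ be the set of its simple gambles with rational values in $[0,1]$. Let $Y_1,Y_2,\dots$ enumerate the following gambles on $\Omega\times\mathbb N$: $X(\omega)$ for $X\in\mathscr D$, and $I_{\{j\le m\}}$ for $m\in\mathbb N$. Put $c_n=\inf_{p\in K}\tilde p(Y_n)$.

Let $\Lambda$ be the set of tuples $(x,w^1,w^2,y,e,j)$ in $S\times\Omega^{\mathbb N}\times\Omega^{\mathbb N}\times S\times\{1,2\}\times\mathbb N$ such that
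$$y_n-x_n\le Y_n(w^e_j,j)-c_n\quad\text{for all }n,$$
and let $\gamma=w_j^e$. The first source is $(x,w^1,w^2)$, with distribution $\mu\otimes q^{\mathbb N}\otimes q^{\mathbb N}$. The second is $y$, with distribution $\mu$.

*Every $p\in K$ is attained.* Define $Z\colon\Omega\times\mathbb N\to C$ by $Z_n=Y_n-\tilde p(Y_n)$, and apply Lemma 3 to its distribution $\nu$ under $\tilde p$. Draw $(x,w^1,w^2)$ from the first source, and run the sampling procedure independently on the two lists. This gives pairs $t^1$ and $t^2$ such that $(x,t^1,t^2)$ has distribution $\mu\otimes\tilde p\otimes\tilde p$. Choose $e=1$ with conditional probability
$$\tfrac12\big[1+g_{Z(t^1)}(x)-g_{Z(t^2)}(x)\big],$$
which lies in $[0,1]$ by Lemma 3(a), and choose $e=2$ otherwise.

Integrate out the pair that is not chosen. By Lemma 3(c), each value of $e$ contributes $\frac12g_{Z(t)}(x)$ to the density of $(x,t^e)$ with respect to $\mu\otimes\tilde p$. This density is therefore $g_{Z(t)}(x)$. By Lemma 3 again, $t^e$ has distribution $\tilde p$, and $y=x+Z(t^e)$ has distribution $\mu$. If $j$ is the index in $t^e$, the resulting tuple lies in $\Lambda$, since $\tilde p(Y_n)\ge c_n$. Its distribution extends to a compatible linear prevision under which $\gamma$ has distribution $p$. Hence $\underline P_\circ\le\underline Q$ on the measurable gambles.

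*Nothing else is attained.* Let $R$ be compatible. By Lemma 4, $R(X\circ\gamma)\ge\underline Q(X)$ for all $X\in\mathscr D$, and $R(j>m)\le\varepsilon_m$ for all $m$. Each entry of the two lists has distribution $q$, so
$$R(\gamma\in A)\le\varepsilon_m+2m\,q(A),\qquad A\in\mathscr A_\Omega,\ m\in\mathbb N.\tag{5}$$
Given a measurable $X$ with values in $[0,1]$, choose $X_r\in\mathscr D$ converging to $X$ in $q$-measure. Then $R(|X-X_r|\circ\gamma)\to0$ by Eq. (5), and $\overline Q(|X-X_r|)\to0$ by the choice of $q$. So $R(X\circ\gamma)\ge\underline Q(X)$. By positive affine transformation, this extends to all measurable gambles, whence $\underline P_\circ\ge\underline Q$. □

**Lemma 9.** *Let $\underline Q$ be the lower envelope, on the measurable gambles, of a non-empty set $K$ of probability measures on any σ-field. If $\underline Q$ is not monotone continuous, it has a refinement with infinite source number.*

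*Proof.* Let $A_n\downarrow\emptyset$ and $\overline Q(A_n)\downarrow8\eta>0$. We may assume that $\overline Q(A_1)\le9\eta$. By countable additivity, we can successively choose $1=n_1<n_2<\cdots$ and $p_j\in K$ such that the disjoint sets $B_j=A_{n_j}\setminus A_{n_{j+1}}$ satisfy $p_j(B_j)>7\eta$. Then
$$|p_j(B_j)-8\eta|\le\eta,\qquad p_j(A_1\setminus B_j)\le2\eta.$$
Consider the refinement $\underline Q'=\inf_j\frac12(p_{2j-1}+p_{2j})$, and let $h_j=I_{B_{2j-1}}-I_{B_{2j}}$. For any signs $\sigma_j\in\{-1,1\}$, the gamble $X=\sum_j\sigma_jh_j$ satisfies $|p_{2j-1}(X)-8\eta\sigma_j|\le3\eta$ and $|p_{2j}(X)+8\eta\sigma_j|\le3\eta$. Therefore
$$-3\eta\le\underline Q'(X)\le\overline Q'(X)\le3\eta.\tag{6}$$

Assume that a $k$-source model with single-valued map $\gamma$ induces $\underline Q'$. Since $\overline Q'(h_j^2)\ge7\eta$, there are compatible $R_j$ with $R_j(h_j^2\circ\gamma)\ge7\eta$. Let $H$ be the Hilbert space obtained from the tuples $f=(f_1,\dots,f_k)$ with the seminorm $\|f\|^2=\sum_iP_i(f_i^2)$. The functional
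$$v_j(f)=R_j\Big((h_j\circ\gamma)\sum_if_i\Big)$$
satisfies $|v_j(f)|\le\sum_iP_i(|f_i|)\le\sqrt k\,\|f\|$, so we may regard it as a vector in $H$ of norm at most $\sqrt k$. Choose the signs one at a time, so that $\sigma_rv_r$ has non-positive inner product with $\sum_{j<r}\sigma_jv_j$. Then $\|\sum_{j\le r}\sigma_jv_j\|\le\sqrt{kr}$ for all $r$.

Let $X$ correspond to these signs, and suppose that $\sum_if_i\le X\circ\gamma$. Multiply this inequality by $1-\sigma_jh_j\circ\gamma\ge0$ and apply $R_j$. As $\sigma_jh_jX=h_j^2$, Eq. (6) gives
$$\sum_iP_i(f_i)-\sigma_jv_j(f)\le R_j(X\circ\gamma)-R_j(h_j^2\circ\gamma)\le-4\eta.$$
Averaging over $j\le r$ and letting $r\to\infty$, we find that $\sum_iP_i(f_i)\le-4\eta$. By Eq. (1), $\underline P_\circ(X)\le-4\eta$, which contradicts Eq. (6). □

**Example 2.** Let $\omega_1,\omega_2,\dots$ be distinct points of $\Omega$. The proof above applies to the vacuous lower prevision on $\mathscr L(\Omega)$, with $B_j=\{\omega_j\}$ and $p_j$ the point mass at $\omega_j$. It shows that
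$$\underline Q'(X)=\inf_j\tfrac12\big[X(\omega_{2j-1})+X(\omega_{2j})\big]$$
has infinite source number. This lower prevision describes a fair coin that is tossed after a completely unknown natural number has been fixed. If that number is known to lie below any given bound, two sources suffice by Corollary 6. ♦

### 5.2 Does a further source always help?

**Theorem 10.** *Let $\Omega$ be infinite. Every element of $\mathbb N\cup\{\infty\}$ is the source number of some coherent lower prevision on $\mathscr L(\Omega)$. Moreover, for each $k\in\mathbb N$ there is a $(k+1)$-source model on $\Omega$ whose induced lower probability on $\wp(\Omega)$ differs from that of every $k$-source model.*

The proof is a pigeonhole argument. The outcome will have $k+1$ coordinates. A single source can only rarely help to predict two of them, so some coordinate is often predicted by none of the $k$ sources. That coordinate can then be pushed into a small set while the distributions of the sources hardly change.

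*Proof.* The vacuous lower prevision has source number $1$, and Example 2 gives $\infty$. Since trivial sources can be added to any model, it suffices to prove the last statement.

*The model with $k+1$ sources.* Identify a countable subset of $\Omega$ with the set of pairs $(N,a)$, where $N$ is prime and $a=(a_0,\dots,a_k)\in\mathbb Z_N^{k+1}$. Take the initial space $[0,1)^{k+1}$, whose coordinates $u_0,\dots,u_k$ are uniformly distributed sources, and let
$$\Gamma(u)=\big\{\big(N,(\lfloor Nu_0\rfloor,\dots,\lfloor Nu_k\rfloor)\big)\colon N\text{ prime}\big\}.$$
Let $\underline Q$ be the induced lower prevision. For $j\in\mathbb Z_N$, put $A_{N,j}=\{(N,a)\colon a_l=a_0+lj\text{ for all }l\}$. The compatible joint distribution given by $u_l=u_0+lj/N \pmod 1$ shows that
$$\overline Q(A_{N,j})=1.\tag{7}$$
For $F\subseteq\mathbb Z_N$, put $B(N,l,F)=\{(N,a)\colon a_l\in F\}$. For any sequence of such sets,
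$$\overline Q\Big(\bigcup_nB(N_n,l_n,F_n)\Big)\le\sum_n\frac{|F_n|}{N_n}.\tag{8}$$
Indeed, $\Gamma(u)$ meets this union only if $u_l\in V_l$ for some $l$, where $V_l$ is the union of the intervals $[a/N_n,(a+1)/N_n)$ with $l_n=l$ and $a\in F_n$. The sum of the Lebesgue measures of $V_0,\dots,V_k$ is at most the right-hand side of Eq. (8).

Now consider a $k$-source model, with single-valued map $\gamma$, whose upper probability $\overline P_\circ$ satisfies Eq. (7). We show that it violates Eq. (8). Let $\delta=1/(2k+2)$. Fix $0<\eta<1$, put $\theta=\eta^3/(3k)$, and choose a prime $N\ge k^2(k+1)/\theta^2$.

*Some coordinate is hard to predict.* For each $j\in\mathbb Z_N$, choose a compatible $R_j$ with $R_j(\gamma\in A_{N,j})=1$, and let $R=\frac1N\sum_jR_j$. Define $\alpha_l\colon\Lambda\to\mathbb Z_N$ by $\alpha_l=a_l$ where $\gamma$ has the form $(N,a)$, and by $\alpha_l=0$ elsewhere.

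In order to use conditional expectations, we pass to the Stone–Čech compactification of the discrete space $\Lambda$. There gambles become continuous functions, events become clopen sets, and linear previsions become Radon probability measures. We keep the same symbols for all of these. Let $\Sigma_i$ be the σ-field generated by $\mathscr A_i$. The measures $R_j$ and $R$ agree on $\mathscr A_i$, and hence on $\Sigma_i$.

Choose non-negative versions $v_{ila}$ of $R(\alpha_l=a\mid\Sigma_i)$ that sum to one over $a\in\mathbb Z_N$. The random set $L_{il}=\{a\colon v_{ila}\ge\theta\}$ is $\Sigma_i$-measurable and has at most $1/\theta$ elements. Let $l\neq l'$. Under $R_j$ we have $\alpha_l-\alpha_{l'}=(l-l')j$ almost surely, and $l-l'$ is invertible modulo $N$. Therefore
$$R(\alpha_l\in L_{il},\ \alpha_{l'}\in L_{il'})\le\frac1N\sum_jR\big((l-l')j\in L_{il}-L_{il'}\big)\le\frac1{\theta^2N}.$$
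There are $k^2(k+1)/2$ choices of $i$ and $\{l,l'\}$. So with $R$-probability at least $\frac12$, each $i$ has $\alpha_l\in L_{il}$ for at most one $l$. As there are $k$ values of $i$ and $k+1$ values of $l$, we can fix an $l$ such that
$$D=\{\alpha_l\notin L_{1l}\cup\dots\cup L_{kl}\}\quad\text{satisfies}\quad R(D)\ge\delta.$$
Let $d_{ia}=R(D\cap\{\alpha_l=a\}\mid\Sigma_i)$. Almost surely, $d_{ia}\le v_{ila}I_{\{v_{ila}<\theta\}}$, and so $\sum_ad_{ia}^2\le\theta$.

*Pushing that coordinate into a small set.* For $F\subseteq\mathbb Z_N$, let $W$ be equal to $I_F(\alpha_l)/\eta$ on $D$ and to $1$ elsewhere. Then
$$R(W-1\mid\Sigma_i)=\sum_a\big(I_F(a)/\eta-1\big)d_{ia}.$$
Choose $F$ at random, including each $a$ independently with probability $\eta$. The coefficients in this sum are independent, with mean zero and variance at most $1/\eta$. Hence $\sum_i\int R(W-1\mid\Sigma_i)^2\,\mathrm dR$ has mean at most $k\theta/\eta=\eta^2/3$. By Markov's inequality, there is an $F$ for which this sum is at most $\eta^2$ and $|F|\le3\eta N$. For this $F$, every $i$ and every bounded $\Sigma_i$-measurable $f$,
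$$\Big|\int(W-1)f\,\mathrm dR\Big|\le\eta\sup|f|.\tag{9}$$
Taking $f=1$, we obtain
$$\int WI_F(\alpha_l)\,\mathrm dR\ge\int_DW\,\mathrm dR=R(D)+\int(W-1)\,\mathrm dR\ge\delta-\eta.$$
Suppose that $\sum_if_i\ge I_{B(N,l,F)}\circ\gamma$. The right-hand side is $R$-almost surely equal to $I_F(\alpha_l)$. Multiplying by $W\ge0$, integrating, and using Eq. (9), we find that
$$\sum_iP_i(f_i)\ge\delta-\eta\Big(1+\sum_i\sup|f_i|\Big).\tag{10}$$

*Conclusion.* Carry out this construction for $\eta_n=2^{-n}\delta/6$, $n\in\mathbb N$, and let $B$ be the union of the resulting sets $B(N_n,l_n,F_n)$. If $\sum_if_i\ge I_B\circ\gamma$, then Eq. (10) holds for every $\eta_n$, so $\sum_iP_i(f_i)\ge\delta$. The conjugate form of Eq. (1) gives $\overline P_\circ(B)\ge\delta$. On the other hand, Eq. (8) gives $\overline Q(B)\le\sum_n3\eta_n=\delta/2$. □

**Technical Remark 1.** The lower bounds in Lemma 9 and Theorem 10 concern natural extension, that is, prices justified by finitely many bets. The picture is different if only countably additive joint distributions are admitted.

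Let $K$ be a non-empty, weakly closed and convex set of Borel probability measures on a Polish space. By separation and the Lindelöf property, $K$ is cut out by countably many inequalities $P(X_n)\ge\inf_{p\in K}p(X_n)$, with $X_n$ continuous and $0\le X_n\le1$. The mapping in Eq. (4) then has a closed graph, and the $R$ constructed from any $P\in K$ in the proof of Theorem 5 is given by a Borel measure. Together with Lemma 4, this shows that $K$ is exactly the set of distributions of $\omega$ under the Borel probability measures on that graph that give both $x$ and $y$ the distribution $\mu$. ♦

## 6 Conclusions

The complete monotonicity found in the theory of random sets depends on having a single source. With two precise sources that may be logically dependent, a multi-valued mapping can induce any coherent lower prevision on a finite space. A subject's supremum buying prices on such a space can therefore never show that his initial assessments were imprecise.

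On infinite spaces, two sources suffice for countably many assessments, and for monotone continuous lower previsions on countably generated σ-fields. In general, the source number takes every possible value, and its finite values can already be told apart by lower probabilities.

Two problems remain open. Theorem 7 describes when all refinements of a lower prevision have finite source number, but we have no such description for an individual lower prevision. And Proposition 1 shows that logically independent sources produce a proper subclass of the coherent lower previsions, even on three points. We do not know how to characterise that subclass.
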